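# Random Rationalizability with Errors of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers estimation of a model, given by a compact set $M\subseteq\mathbf R^N$ with empty interior, from $n$ independent observations supported on $M+K$ with density bounded below. Here $K$ is an unknown ellipsoid, and the reach of $M$ in the norm of $K$ is assumed to exceed one. Both $M$ and $K$ are estimated in Hausdorff distance at the rate $(\log n/n)^{2/(k+2)}$, where $k=\dim M$. The estimator requires one sufficiently large tuning constant, uses neither $k$ nor $K$, and is equivariant under changes of units. For every $N\ge2$ this improves the rate $(\log n/n)^{1/N}$ obtained by Shannon (2024) when $K$ is a Euclidean ball. For $k\geq1$ the rate is locally minimax at every such $M$, even if $K$ is known. The results extend to densities vanishing at a known polynomial order and to a known number of gross errors, and they yield finite sample tests of rationalizability. Demand, exchange equilibrium, and finite games illustrate.

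## 1 Introduction

The revealed preference tests of Afriat (1967) and Brown and Matzkin (1996) ask whether a data set is contained in one of the models that a theory allows. Data measured with error typically are not, and since Varian (1985) and Houtman and Maks (1985) much work has asked what can still be learned from them. Shannon (2024) gives a geometric answer that applies to many theories at once. Suppose a model is a compact set $M\subseteq\mathbf R^N$ with empty interior and positive reach. Suppose also that observations have density bounded below on the $\varepsilon$-neighborhood of $M$, where $\varepsilon<\operatorname{reach}(M)$. Her Theorem 3 then estimates $M$ in Hausdorff distance at the rate $(\log n/n)^{1/N}$.

That theorem leaves two questions. The first is whether the rate must deteriorate with the number $N$ of observed variables, even when the model has small dimension. The second concerns the errors, which are assumed to fill a Euclidean ball. The coordinates of an observation are prices, incomes and quantities, and a ball in one system of units is an ellipsoid in another. The analyst must therefore know the shape of the errors in advance.

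This paper answers both questions. Errors fill an unknown ellipsoid $K$, and the condition $\varepsilon<\operatorname{reach}(M)$ is imposed in the norm of $K$. The main result estimates $M$ and $K$ at the rate
$$\left(\frac{q+\log n}{n}\right)^{2/(k+2+2\alpha)},\qquad k=\dim M .$$
Here $q=o(n)$ is a known bound on the number of arbitrary gross errors, and the density may vanish at the edge of its support to a known order $\alpha$. Shannon's setting is $q=\alpha=0$ and $K=\varepsilon B$, with $B$ the unit ball. The set $M$ may have corners, cusps, and parts of different dimensions. As in her theorem, a tuning constant must be sufficiently large. A lower bound shows that when $k\ge1$ the rate cannot be improved near any given $M$, among sets satisfying the same assumptions. When $k=0$ the two bounds differ by at most a logarithmic factor.

Two observations drive the results. First, at every point of a $k$-dimensional set with positive reach, the normal cone contains a subspace of dimension $N-k$. A ball displaced from $M$ by $h$ therefore sticks out of the support along a whole band, of volume at least of order $h^{1+k/2}$, and this band is detectable because it is empty. Second, $K$ is the largest ellipsoid whose translates can sweep out $M+K$ from inside. This characterization identifies $K$, and it is stable enough that learning $K$ costs nothing in the rate.

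Many papers study the case of Euclidean balls. The exponent $2/(k+2)$ is due to Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012), for manifolds without boundary of known dimension, with noise uniform on normal discs of known radius. Kim and Zhou (2015) sharpen lower bounds for manifold estimation by a logarithmic factor. Aizenbud and Sober (2021) estimate points of a $C^r$ manifold without boundary at the rate $n^{-r/(2r+k)}$ from uniform samples on a tube; no such additional smoothness is used here. Aamari, Aaron, and Levrard (2023) treat manifolds with boundary without noise of fixed size.

For general sets with positive reach, Aaron, Cholaquidis, and Cuevas (2017) estimate the radius of the tube and denoise the sample. Aaron (2019) estimates the inner medial axis of a support, which for a tube is $M$, at the rate $(\log n/n)^{2/(N+1)}$ under regularity conditions. The exponent here equals hers when $k=N-1$ and is larger otherwise. Capitao-Miniconi, Gassiat, and Lehéricy (2023) allow an unknown additive noise law with independent blocks of coordinates, and obtain logarithmic rates. To my knowledge, the recovery of $(M,K)$ with $K$ unknown is new, as are the rate for arbitrary sets with positive reach and its optimality at each such set.

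Several ingredients are borrowed. Recovering $M$ as the deepest part of the support follows Shannon (2024) and Aaron, Cholaquidis, and Cuevas (2017). Arguments based on large empty regions appear in Janson (1987), Haussler and Welzl (1987), and Walther (1997). The lower bound uses many small bumps, as in Kim and Zhou (2015), produced by diffeomorphisms, as in Aamari and Levrard (2019).

Section 2 describes the data and the examples. Section 3 records the properties of reach that are needed. Section 4 constructs the estimator and gives the main results, and section 5 applies them. The remaining proofs are in the appendix.

## 2 Preliminaries

Let $B$ be the closed unit ball of $\mathbf R^N$ and $\lambda$ Lebesgue measure. Write $d(y,M)$ for Euclidean distance, $d_H$ for Hausdorff distance, $\dim$ for Hausdorff dimension, and $P_W$ for orthogonal projection onto a subspace $W$. The *reach* of a closed set $M$ is the supremum of those $r$ such that every point at distance less than $r$ from $M$ has a unique nearest point in $M$.

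An *ellipsoid* is a set $K=AB$ with $A$ symmetric and positive definite. It defines the norm $|y|_K:=|A^{-1}y|$. We write $d_K$, $d_H^K$, $\operatorname{diam}_K$ and $\operatorname{reach}_K$ for the corresponding notions in this norm. Note that $d_H\le\|A\|\,d_H^K$. As in Shannon (2024), a *model* is a subset of $\mathbf R^N$ and a *theory* is a collection $\mathcal M$ of models.

**Definition 1.** A pair $(M,K)$ is *admissible* if $K$ is an ellipsoid, $M$ is a nonempty compact set with empty interior, and $\operatorname{reach}_K(M)>1$. For $\tau\in(1,2]$ and $R\geq 1$, let $\mathcal A(\tau,R)$ be the set of admissible pairs with $\operatorname{reach}_K(M)\ge\tau$ and $\operatorname{diam}_K(M)\le R$.

Every admissible pair belongs to some $\mathcal A(\tau,R)$.

**Definition 2.** Let $\alpha\ge0$ and $\kappa>0$. A Borel probability measure $\mu$ is *$(\alpha,\kappa)$-standard for $(M,K)$* if $\mu(M+K)=1$ and, for every Borel set $G\subseteq M+K$,
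$$\mu(G)\ge\frac{\kappa}{\lambda(K)}\int_G\bigl(1-d_K(y,M)\bigr)^\alpha\,dy .$$
A data set $O_n$ is *generated by $\mu$ with $q$ gross errors* if it is obtained from iid draws $X_1,\dots,X_n\sim\mu$ by changing at most $q$ of them in an arbitrary way. Observations are counted with multiplicity.

**Remark:** Under the hypotheses of Shannon's Theorem 3, $(M,\varepsilon B)$ is admissible. Her standardness condition and the Lebesgue differentiation theorem give $\mu\ge\delta\lambda$ on $M+\varepsilon B$ for some $\delta>0$. Her setting is thus the case $K=\varepsilon B$ and $\alpha=q=0$.

**Remark:** Positive $\alpha$ allows additive measurement error. Let $X=Y+\xi$, where $Y\in M$ and $\xi\in K$ are independent and $\xi$ has density bounded below on $K$. Suppose $\Pr(|Y-x|_K\le r)\ge cr^\alpha$ for all $x\in M$ and $0<r\le1$. Taking $x$ nearest to $y$ and $r=1-d_K(y,M)$ shows that the law of $X$ is $(\alpha,\kappa)$-standard for some $\kappa>0$.

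Three examples from Shannon (2024) will be used. In each, $M$ is compact with empty interior and positive reach. Invertible linear maps preserve positive reach (Federer 1959, Theorem 4.19). So for any ellipsoid $K$, the pair $(M,\varepsilon K)$ is admissible for all small $\varepsilon>0$.

**Example 1: Consumer Demand** With $L$ goods, $M$ is the graph of a demand function $x_U$ over a box of prices and incomes, where $x_U$ is $C^1$ with locally Lipschitz derivative. Shannon's Theorem 1 gives positive reach. Here $N=2L+1$ and $\dim M=L+1$. $\diamondsuit$

**Example 2: Exchange Equilibrium** With $m$ consumers and $L+1$ goods, $M$ is the graph of the equilibrium price correspondence of a smooth economy over a regular interval of endowments, in the sense of Shannon's Theorem 2. Here $\dim M=m(L+1)$ and $N=m(L+1)+L$. $\diamondsuit$

**Example 3: Finite Games** Here $M$ is the nonempty set of pure strategy equilibria of a finite game with strategic complementarities, so $\dim M=0$. $\diamondsuit$

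## 3 Reach

Let $M$ be compact with $\operatorname{reach}(M)\ge\tau$, and let $\pi$ be the nearest point map on $\{y:d(y,M)<\tau\}$. Write $\operatorname{Tan}(M,x)$ for the tangent cone at $x\in M$, and $\operatorname{Nor}(M,x)$ for its polar cone, which is closed and convex. We use the following results of Federer (1959, Theorems 4.8, 4.18 and 5.6).

- **(F1)** $\operatorname{Tan}(M,x)$ is a convex cone, and $d(x+tu,M)=o(t)$ as $t\downarrow0$ for each $u$ in it.
- **(F2)** $y-\pi(y)\in\operatorname{Nor}(M,\pi(y))$. If $w\in\operatorname{Nor}(M,x)$ and $x'\in M$, then $\langle w,x'-x\rangle\le|w||x'-x|^2/(2\tau)$.
- **(F3)** For $r<\tau$, $\pi$ is Lipschitz on $M+rB$ with constant $\tau/(\tau-r)$.
- **(F4)** A closed set $S$ has reach at least $\tau$ if and only if $d(x'-x,\operatorname{Tan}(S,x))\le|x'-x|^2/(2\tau)$ for all $x,x'\in S$.
- **(F5)** $\lambda(M+rB)$ is a polynomial in $r\in[0,\tau)$.

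By (F2), for a unit vector $w\in\operatorname{Nor}(M,x)$, $x'\in M$ and $0\le r\le\tau$,
$$|x+rw-x'|^2\ge r^2+(1-r/\tau)|x'-x|^2. \tag{1}$$
In particular $d(x+rw,M)=r$, and $\pi(x+rw)=x$ if $r<\tau$.

The next lemma is the only information about the structure of $M$ that is needed. It is essentially known (see Federer 1959, Remark 4.15), and a proof is included for completeness. Let $P(M,\rho)$ be the largest number of points of $M$ at pairwise distances greater than $\rho$.

**Lemma 1.** *Let $(M,B)$ be admissible and $k=\dim M$. Then $k$ is an integer and $k\le N-1$. Each cone $\operatorname{Nor}(M,x)$ contains a linear subspace of dimension $N-k$. There are $c,C>0$ such that $c\rho^{-k}\le P(M,\rho)\le C\rho^{-k}$ for all $\rho\in(0,1]$.*

*Proof.* Let $j$ be the largest dimension of the span of a tangent cone of $M$. Every normal cone then contains a subspace of dimension $N-j$.

Suppose $j\geq1$, and let $T$ be the span of $\operatorname{Tan}(M,x)$ at a point attaining the maximum. By (F1), the tangent cone contains a closed ball $D$ of $T$, with center $u_0$ and radius $r$. Since distance is Lipschitz, $d(x+tu,M)/t\to0$ uniformly in $u\in D$. So for small $t$ the continuous map $\psi(u):=P_T(\pi(x+tu)-x)/t$ satisfies $|\psi(u)-u|\le r/2$ on $D$.

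If $y\in T$ and $|y-u_0|\le r/2$, then $u\mapsto y+u-\psi(u)$ maps $D$ into itself. By Brouwer's theorem, $\psi(u)=y$ for some $u$. Thus $P_TM$ contains a ball of $T$. It follows that $j\le N-1$, $\dim M\ge j$, and $P(M,\rho)\ge c\rho^{-j}$. These claims are trivial if $j=0$.

Conversely, let $x\in M$ and let $V\subseteq\operatorname{Nor}(M,x)$ be a subspace of dimension $N-j$. By (1) and (F3), the set $\{y\in M+B:|\pi(y)-x|<\rho/2\}$ contains $x+z+z'$ whenever $z\in V$, $|z|\le1/2$, $z'\in V^\perp$ and $|z'|\le c\rho$. Its volume is therefore at least a constant times $\rho^j$. These sets are disjoint for points $x$ more than $\rho$ apart. Hence $P(M,\rho)\le C\rho^{-j}$, which also gives $\dim M\le j$. $\square$

## 4 Estimation and Rationalizability

Fix $\alpha$, $q$, and a data set. The estimator is built from ellipsoids that contain no large, nearly empty region.

**Definition 3.** A *cell* is a set $\{f_1>0,\ f_2>0,\ f_3>0\}$, where the $f_i$ are polynomials on $\mathbf R^N$ of degree at most two. For a translate $E=x+K$ of an ellipsoid, set
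$$\lambda_E(G):=\frac1{\lambda(K)}\int_{G\cap E}(1-|y-x|_K)^\alpha\,dy .$$
The set $E$ is *$v$-filled* if every cell $G$ with $\lambda_E(G)>v$ contains more than $q$ observations.

When $\alpha=0$, $\lambda_E(G)$ is the fraction of $E$ occupied by $G$.

**Definition 4.** An ellipsoid $K$ *$v$-covers* the data if all but at most $q$ observations lie in $v$-filled translates of $K$. A pair $(M,K)$ *$v$-rationalizes* the data if all but at most $q$ observations lie in $M+K$, and $x+K$ is $v$-filled for every $x\in M$.

The first requirement for a rationalization is the usual one, relaxed by errors in $K$ and by discarding $q$ observations, as in Houtman and Maks (1985). The second prevents $M$ or $K$ from being chosen too large. If $(M,K)$ $v$-rationalizes the data, then $K$ $v$-covers them.

To construct the estimator, let $\hat K$ be an ellipsoid of largest volume among those that $v$-cover the data. For $s\in(0,1)$, set
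$$\hat M(s):=\{x\in\mathbf R^N: x+(1-s)\hat K\text{ is }2v\text{-filled}\}.$$
It remains to choose $v$ and $s$. Given a tuning constant $\gamma$ and a bound $q_n$ on the number of gross errors, set
$$v_n:=\gamma\,\frac{q_n+\log n}{n},\qquad \rho_n:=\frac1{\log(1/v_n)},\qquad \beta_k:=\frac{2}{k+2+2\alpha}.$$
Take $v=v_n$ and $q=q_n$ above, and write $\hat K_n$ for $\hat K$. Let $P_n$ be the largest number of points of $\hat M(\rho_n)$ at pairwise $\hat K_n$-distances greater than $\rho_n$. Let $\hat k_n$ be an integer nearest to $\log P_n/\log(1/\rho_n)$. Finally, set
$$\hat M_n:=\hat M\bigl(\gamma\,v_n^{\beta_{\hat k_n}}\bigr).$$
If some step is undefined, the estimates can be chosen arbitrarily. Every step commutes with invertible affine changes of coordinates, and the results hold for every choice of maximizer.

**Theorem 1.** *Let $(M,K)\in\mathcal A(\tau,R)$ and $k=\dim M$. Let $\mu$ be $(\alpha,\kappa)$-standard for $(M,K)$, and let $O_n$ be generated by $\mu$ with $q_n=o(n)$ gross errors. There is $\gamma_0$, depending only on $N,\alpha,\kappa,\tau,R$, such that if $\gamma\ge\gamma_0$ then, with probability one, for all large $n$, $\hat k_n=k$, $M\subseteq\hat M_n$, and*
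$$d_H^K(\hat M_n,M)+d_H^K(\hat K_n,K)\le C\left(\frac{q_n+\log n}{n}\right)^{\frac2{k+2+2\alpha}},$$
*where $C$ depends only on $\gamma,N,\alpha,\tau,R$.*

**Remark:** In Shannon's setting the exponent is $2/(k+2)\ge2/(N+1)$, which exceeds $1/N$ whenever $N\geq2$. Her conclusion that the estimator contains $M$ is retained. The estimator is defined by an optimization problem, and no claim is made about the cost of computing it.

The proof has a probabilistic part and a geometric part. The first says that the true pair rationalizes the data.

**Lemma 2.** *Let $\mu$ be $(\alpha,\kappa)$-standard for $(M,K)$, $n\ge3$, and $v=\gamma(q+\log n)/n$ with $\gamma\ge50(N+2)^2/\kappa$. With probability at least $1-n^{-2}$, $(M,K)$ $v$-rationalizes every data set obtained by changing at most $q$ of $X_1,\dots,X_n$.*

The second part is deterministic, and gives bounds in finite samples.

**Theorem 2.** *There are $v_0,s_0,C_0>0$, depending only on $N,\alpha,\tau,R$, with the following property. Suppose $(M,K)\in\mathcal A(\tau,R)$ $v$-rationalizes the data, where $0<v\le v_0$. Let $k=\dim M$ and $h=v^{\beta_k}$. Then $\hat K$ exists,*
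$$(1-C_0h)K\subseteq\hat K\subseteq(1+C_0h)K,$$
*and $M\subseteq\hat M(s)\subseteq M+C_0sK$ for every $s\in[C_0h,s_0]$.*

To see why $\hat K$ should be close to $K$, take $K=B$. Consider an ellipsoid with a semi-axis of length greater than one, in direction $u$. It may well fit inside $M+B$, as it does when $M$ is a long segment parallel to $u$. The difficulty is to cover the observations near the point $x\in M$ that is farthest in direction $u$.

The normal cone at $x$ contains $u$ and also a full line. If $-u$ is normal as well, then $M+B$ has thickness two in direction $u$ at $x$, and the ellipsoid is too long. Otherwise the boundary of $M+B$ contains a unit half circle around $x$. At the point of this half circle where the tangent is parallel to $u$, the ellipsoid is too flat to touch it from inside. The appendix makes both obstructions quantitative.

*Proof of Theorem 1.* Let $\gamma_0=\max\{C_0,50(N+2)^2/\kappa\}$. By Lemma 2 and the Borel–Cantelli lemma, with probability one $(M,K)$ $v_n$-rationalizes $O_n$ for all large $n$. Since $v_n\to0$, Theorem 2 then applies, and eventually $C_0v_n^{\beta_k}\le\rho_n\le s_0$.

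Thus $M\subseteq\hat M(\rho_n)\subseteq M+C_0\rho_nK$, and the norms of $K$ and $\hat K_n$ differ by at most a factor of two. By Lemma 1, $P_n\ge c\rho_n^{-k}$. Also by Lemma 1, $\hat M(\rho_n)$ is covered by $O(\rho_n^{-k})$ translates of $(C_0+1)\rho_nK$. Each of these contains a bounded number of the points counted by $P_n$, so $P_n=O(\rho_n^{-k})$. Hence $\hat k_n=k$ eventually. Now apply Theorem 2 with $s=\gamma v_n^{\beta_k}$. $\square$

The set $\hat M_n$ need not be a model of the theory under study. The next result shows that any rationalization can serve as an estimator.

**Theorem 3.** *There are $v_0,C_0>0$, depending only on $N,\alpha,\tau,R$, with the following property. Suppose $(M,K)$ and $(M',K')$ belong to $\mathcal A(\tau,R)$ and $v$-rationalize the same data, where $0<v\le v_0$. If $\dim M\le k$ and $\dim M'\le k$, then*
$$d_H^K(M,M')+d_H^K(K,K')\le C_0v^{\beta_k},$$
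*and $M$ and $M'$ are homotopy equivalent.*

Say that a theory $\mathcal M$ *passes* if the data are $v$-rationalized by some $(M',K')\in\mathcal A(\tau,R)$ with $M'\in\mathcal M$. Lemma 2 and Theorem 3 immediately give the following.

**Corollary 1.** *Under the hypotheses of Lemma 2, suppose $(M,K)\in\mathcal A(\tau,R)$ and $v\le v_0$. With probability at least $1-n^{-2}$, the following hold for every theory $\mathcal M$.*

*(i) If $M\in\mathcal M$, then $\mathcal M$ passes. Among the pairs that make it pass, any pair with $\dim M'$ least satisfies the conclusions of Theorem 3 with $k=\dim M$.*

*(ii) If $M$ and all models in $\mathcal M$ have dimension at most $k$, and $d_H^K(M,M')>C_0v^{\beta_k}$ for every $M'\in\mathcal M$, then $\mathcal M$ does not pass.*

Taking $\mathcal M$ to be the collection of all models in (i) gives an estimator that adapts to $k$ uniformly over $\mathcal A(\tau,R)$.

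**Remark:** Applying Theorem 1 to the uniform distribution on $M+K$ shows that this set determines the admissible pair $(M,K)$. None of the conditions on the pair can simply be dropped. Indeed, $\{0\}+2B$ equals $B+B$, where the model has interior. It also equals $\partial B+B$, where the reach is exactly one. If $K$ could be any symmetric convex body, then for a centered segment $I$ the pairs $(I,B)$ and $(\{0\},I+B)$ would give the same set.

The last result shows that the rate is sharp at each model, and not only at a least favorable one. Set $\ell_n:=q_n+\log n$ if $k\ge1$ and $\ell_n:=q_n+1$ if $k=0$, and let $r_n:=(\ell_n/n)^{\beta_k}$.

**Theorem 4.** *Let $(M,K)$ be admissible, with $k=\dim M$, $\operatorname{reach}_K(M)>\tau$ and $\operatorname{diam}_K(M)<R$. Suppose some measure is $(\alpha,\kappa')$-standard for $(M,K)$ with $\kappa'>\kappa$, and let $q_n=o(n)$. There is $b>0$ such that the following holds for all large $n$. For every measurable estimator $\tilde M$, which may depend on $M$ and $K$, there are*

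- *a set $M'$ with $(M',K)\in\mathcal A(\tau,R)$, $\dim M'=k$ and $d_H^K(M',M)\le2br_n$, and*
- *data generated, with $q_n$ gross errors, by an $(\alpha,\kappa)$-standard measure for $(M',K)$,*

*for which $\Pr\bigl(d_H^K(\tilde M,M')\ge br_n\bigr)\ge1/4$.*

**Remark:** The alternatives in Theorem 4 range over admissible sets and standard measures. The theorem does not exclude faster rates under further restrictions, such as additional smoothness, a particular theory, or independent additive errors.

## 5 Applications

Take $\alpha=q_n=0$ for ease of comparison, and assume the hypotheses of Theorem 1. In each example the scales and correlations of the errors in the different variables are unknown.

**Example 1 (cont.):** With probability one, eventually $M\subseteq\hat M_n$. For each $(p,y)$ in the box we can then choose $\hat x_n(p,y)$ with $((p,y),\hat x_n(p,y))\in\hat M_n$. This point is within $d_H(\hat M_n,M)$ of the graph of $x_U$. Since $x_U$ is Lipschitz on the box, every such selection satisfies
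$$\sup_{(p,y)}|\hat x_n(p,y)-x_U(p,y)|=O\bigl((\log n/n)^{2/(L+3)}\bigr).$$
The exponent given by Shannon's Theorem 3 is $1/(2L+1)$. Applying Corollary 1 to the theory of smooth demand gives an estimate at the new rate that is itself generated by a utility function. $\diamondsuit$

**Example 2 (cont.):** The equilibrium graph is estimated with exponent $2/(m(L+1)+2)$ in place of $1/(m(L+1)+L)$. Suppose every economy in the interval is regular. Then the number of components of $M$ is the common number of equilibria (Shannon 2024, Lemmas 10 and 14). The rationalizations in Corollary 1(i) have this same number of components. $\diamondsuit$

**Example 3 (cont.):** The set of equilibria is estimated at the rate $\log n/n$ in place of $(\log n/n)^{1/N}$. The rationalizations in Corollary 1(i) are finite sets with exactly one point for each equilibrium. $\diamondsuit$

## 6 Appendix

### 6.1 Proof of Lemma 2

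Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Let $\Pi(n)$ be the largest number of subsets that cells cut out of $n$ points. The relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor 1993) states that
$$\Pr\Bigl(\mu(G)-\mu_n(G)>\epsilon\sqrt{\mu(G)}\text{ for some cell }G\Bigr)\le4\,\Pi(2n)\,e^{-n\epsilon^2/4}.$$
The event is universally measurable, because cells form a Borel family with finitely many real parameters.

Polynomials of degree at most two form a space of dimension $\Delta=\binom{N+2}2$, so their positivity sets have VC dimension at most $\Delta$. By Sauer's lemma, $\Pi(2n)\le(2n+1)^{3\Delta}\le n^{6\Delta}$. Take $\epsilon=\sqrt{\kappa v}/2$. The probability above is then at most $n^{2+6\Delta-\gamma\kappa/16}\le n^{-2}$.

Outside this event, let $x\in M$ and let $G$ be a cell with $\lambda_{x+K}(G)>v$. Since $d_K(y,M)\le|y-x|_K$, we have $\mu(G)\ge\kappa\lambda_{x+K}(G)>\kappa v$. Hence $n\mu_n(G)>n\kappa v/2\ge2q$, and $G$ contains more than $q$ observations after $q$ are changed. Thus $x+K$ is $v$-filled. With probability one, all unchanged observations lie in $M+K$. $\square$

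### 6.2 Three geometric lemmas

By affine equivariance we may take $K=B$. Throughout this subsection, $(M,B)\in\mathcal A(\tau,R)$ and all but at most $q$ observations lie in $M+B$. Set $k=\dim M$, $\Lambda:=(R+2)^N$, and $h:=v^{\beta_k}$, so that $v=h^{1+\alpha+k/2}$. The letters $c,C$ denote positive constants depending only on $N,\alpha,\tau,R$, and subscripts indicate further dependence. "Small" means below such a constant.

For $E=e+AB$, write $Q:=A^{-2}$ and $F(z):=(z-e)^TQ(z-e)-1$, so that $E=\{F\le0\}$. If $p\in\partial E$ has outer unit normal $\omega$, then
$$p-e=\frac{A^2\omega}{|A\omega|},\qquad F(z)=\frac{2}{|A\omega|}\langle\omega,z-p\rangle+(z-p)^TQ(z-p). \tag{2}$$
On $E$, the weight in $\lambda_E$ is $(1-\sqrt{1+F})^\alpha\ge(-F/2)^\alpha$.

We also use a volume estimate. Let $W$ be a subspace of dimension $j\ge N-k$, let $\Sigma$ be a Borel subset of its unit sphere, and let $0<t\le1/2$. Consider the points $rw'+z'$ such that $r$ lies in a subinterval of $[1/2,2]$ of length at least $ct$, $w'\in\Sigma$, $z'\in W^\perp$, and $|z'|\le c\sqrt t$. By polar coordinates in $W$, they form a set of volume at least
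$$c'\,\mathcal H^{j-1}(\Sigma)\,t^{1+(N-j)/2}\ \ge\ c'\,\mathcal H^{j-1}(\Sigma)\,t^{1+k/2}, \tag{3}$$
where $\mathcal H^0$ is counting measure.

The first lemma limits how far a filled ellipsoid can extend beyond $M+B$.

**Lemma 3.** *Let $v$ be small, and let $E=e+AB$ be $v$-filled with $\|A\|,\|A^{-1}\|\le\Lambda$. Set $\eta:=\|A-I\|$. For each $\theta\in(0,1]$,*
$$d(y,M)\le1+\max\{\theta\eta,\ C_\theta h\}\qquad\text{for all }y\in E .$$

*Proof.* Let $y$ maximize $d(\cdot,M)$ on $E$, and write $d(y,M)=1+t$. We may assume $t>0$. Let $t_0\le(\tau-1)/2$ be a small constant, chosen below.

Suppose first that $t\ge t_0$, and put $\varsigma:=t_0/(4\Lambda)$. The interior of $y+\varsigma(E-y)$ is a cell of diameter at most $t_0/2$, so it misses $M+B$. The function $1-|A^{-1}(\cdot-e)|$ is concave and nonnegative on $E$. Hence this cell has $\lambda_E$-measure at least $\varsigma^{N+\alpha}\lambda_E(E)\ge c$. For small $v$ this contradicts the assumption that $E$ is filled. Thus $t<t_0$.

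Translate so that $\pi(y)=0$. Then $y=(1+t)w$ for a unit vector $w\in\operatorname{Nor}(M,0)$. By (1), every $y'\in E$ satisfies $1+t\ge d(y',M)\ge\tau-|y'-\tau w|$. So $y$ is the point of $E$ nearest to $\tau w$, and $w$ is the outer normal to $E$ at $y$.

Let $V\subseteq\operatorname{Nor}(M,0)$ be a subspace of dimension $N-k$, and set $W:=V+\mathbf Rw$ and $\Gamma:=V+\mathbf R_+w$. Then $\Gamma\subseteq\operatorname{Nor}(M,0)$. Either $\Gamma=W$, or $\Gamma=\{z\in W:\langle z,\nu\rangle\ge0\}$ for a unit vector $\nu\in W$. Define the cell
$$G:=\Bigl\{z:\ |P_Wz|^2-1>\tfrac{\tau+1}{\tau-1}|P_{W^\perp}z|^2,\quad|P_Wz|^2<\tau^2,\quad\langle z,\nu\rangle>0\Bigr\},$$
omitting the last condition if $\Gamma=W$.

Each $z\in G$ has the form $rw'+z'$, where $1<r<\tau$, $w'\in\Gamma$ is a unit vector, $z'\in W^\perp$, and $|z'|^2<(\tau-1)(r-1)$. Therefore
$$|z-\tau w'|^2=(\tau-r)^2+|z'|^2<(\tau-1)^2 .$$
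Since $d(\tau w',M)=\tau$, this gives $d(z,M)>1$. So $G$ contains at most $q$ observations, and $\lambda_E(G)\le v$.

For a small constant $\sigma$, let $D$ be the set of points $z=rw'+z'$ with $w'\in\Gamma$ a unit vector, $z'\in W^\perp$, and
$$1+\tfrac t4<r<1+\tfrac t2,\qquad \xi:=|w'-w|\le\sigma\sqrt{\tfrac t{t+\eta}},\qquad|z'|\le\sigma\sqrt t .$$
For small $\sigma$, $D\subseteq G$ up to a null set. For $z\in D$, put $\varrho:=1+t-r\in(t/2,t)$. Then
$$\langle w,z-y\rangle=-\varrho-\tfrac12r\xi^2,\qquad|z-y|^2=\varrho^2+r(1+t)\xi^2+|z'|^2 .$$
Substitute in (2), using $1/|Aw|\ge\max\{1/\Lambda,1-\eta\}$ and $\|Q\|\le1+C\eta$. The leading terms in $\xi^2$ cancel, leaving
$$F(z)\le-\frac t\Lambda+C\bigl((t+\eta)\xi^2+t^2+\sigma^2t\bigr)\le-\frac t{2\Lambda},$$
once $\sigma$ and $t_0$ are small.

At least half of any spherical cap of $W$ centered at $w$ lies in $\Gamma$, as reflection in the boundary of $\Gamma$ shows. So (3) gives
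$$v\ge\lambda_E(G)\ge c\,t^\alpha\lambda(D)\ge c\,t^{1+\alpha+k/2}\Bigl(\frac t{t+\eta}\Bigr)^N .$$
If $t>\theta\eta$, then $t/(t+\eta)\ge\theta/2$, and so $t\le C_\theta h$. $\square$

The second lemma locates the center of a filled ellipsoid of nearly the right shape.

**Lemma 4.** *If $v$ and $\eta=\|A-I\|$ are small and $e+AB$ is $v$-filled, then $d(e,M)\le C(\eta+h)$.*

*Proof.* By Lemma 3, $d(\cdot,M)\le1+t$ on $e+AB$, where $t:=\max\{\eta,Ch\}<\tau-1$. In particular $\varrho:=d(e,M)<\tau$. If $\varrho>0$, let $w:=(e-\pi(e))/\varrho$ and $r:=\min\{1-\eta,\tau-\varrho\}$. Then $e+rw\in e+AB$, and this point has distance $\varrho+r$ from $M$ by (1). Thus $\min\{\varrho+1-\eta,\tau\}\le1+t$, which implies $\varrho\le\eta+t$. $\square$

The third lemma is the main step.

**Lemma 5.** *Let $v$ be small. Suppose $(M,B)$ $v$-rationalizes the data, $AB$ $v$-covers the data, and $\det A\ge1$. Then $\|A-I\|\le Ch$.*

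*Proof.* Let $a=1+\delta\geq1$ be the largest eigenvalue of $A$, with unit eigenvector $u$.

*Step 1: preliminary bounds.* There are more than $q$ observations, since $x+B$ is filled for $x\in M$. So some translate $e+AB$ is filled. The half-spaces $\{y:\pm\langle y-e,u\rangle>a/2\}$ have $\lambda_{e+AB}$-measure equal to a positive constant depending on $N$ and $\alpha$. For small $v$, each therefore contains a point of $M+B$. Hence $a\le R+2$.

Since $\det A\ge1$, every eigenvalue is at least $a^{-(N-1)}\geq 1-(N-1)\delta$. Thus
$$\|A\|,\|A^{-1}\|\le\Lambda,\qquad\|A-I\|\le N\delta,\qquad\|Q-I\|\le C\delta .$$
It suffices to show that $\delta\le Ch$.

We will choose a small angle $\zeta\le\pi/8$, then a small $\theta>0$, and then a large $H$. Constants $C$ without subscripts do not depend on these choices. Suppose for a contradiction that $\delta\ge Hh$, and put $t:=\theta\delta$. Since $\delta\le R+1$, we can make $t$ as small as desired through the choice of $\theta$. In particular assume $t\le(\tau-1)/2$. By Lemma 3 with $\theta/N$ in place of $\theta$, for $H$ large,
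$$d(\cdot,M)\le1+t\quad\text{on every $v$-filled translate of }AB. \tag{4}$$

*Step 2: choice of a normal direction.* Translate so that $0$ maximizes $\langle\cdot,u\rangle$ on $M$. Then $u\in\operatorname{Nor}(M,0)$. Let $V\subseteq\operatorname{Nor}(M,0)$ be a subspace of dimension $N-k\geq 1$, and set $W:=V+\mathbf Ru$.

*Case I: $u\in V$.* Put $w_*:=u$.

*Case II: $u\notin V$.* Write $u=\cos\psi\,\nu_0+\sin\psi\,\nu$, where $\nu_0\in V$ and $\nu\perp V$ are unit vectors and $\psi\in(0,\pi/2]$. The half-space $\{z\in W:\langle z,\nu\rangle\ge0\}=V+\mathbf R_+u$ lies in $\operatorname{Nor}(M,0)$. Put
$$w_*:=\cos(\psi+\tfrac\pi2-2\zeta)\,\nu_0+\sin(\psi+\tfrac\pi2-2\zeta)\,\nu .$$
The angle between $w_*$ and $u$ is $\pi/2-2\zeta$. The angle between $w_*$ and $\nu$ is $|\psi-2\zeta|\le\pi/2-2\zeta$.

In both cases, every unit vector of $W$ within angle $2\zeta$ of $w_*$ lies in $\operatorname{Nor}(M,0)$.

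*Step 3: an observation near the boundary.* Consider the cell
$$G:=\{z:\ |z|^2<1,\quad|P_Wz|^2>1-t,\quad\langle z,w_*\rangle>\cos\zeta\}.$$
For $\theta$ small relative to $\zeta$, it contains all points $rw'+z'$ such that $1-t<r^2<1-t/2$, $w'\in W$ is a unit vector within angle $\zeta/2$ of $w_*$, $z'\in W^\perp$, and $|z'|^2\le t/4$. At these points $1-|z|\ge t/8$. By (3),
$$\lambda_B(G)\ge c_\zeta t^{1+\alpha+k/2}\ge c_\zeta(\theta H)^{1+\alpha+k/2}v>v$$
for $H$ large.

Since $0\in M$, the ball $B$ is filled, so $G$ contains more than $q$ observations. One of them, $z$, lies in a filled translate $E=e+AB$. Let $F$ be the quadratic function associated with $E$, and let $w:=P_Wz/|P_Wz|$. Then $w$ is within angle $\zeta$ of $w_*$, $|z|<1$, and $\langle z,w\rangle\ge1-t$. Hence
$$|z-w|^2\le2t,\qquad|\tau w-z|^2\le(\tau-1)^2+2\tau t. \tag{5}$$

*Step 4: $E$ is almost tangent to the unit sphere at $w$.* Let $p$ be the point of $E$ nearest to $\tau w$. By (1) and (4), $|\tau w-p|\ge\tau-1-t>0$. By (5), $|\tau w-p|\le|\tau w-z|\le\tau-1+Ct$. Convexity of $E$ gives
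$$|z-p|^2\le|\tau w-z|^2-|\tau w-p|^2\le Ct .$$
So $|p-w|\le C\sqrt t$, and the outer normal $\omega:=(\tau w-p)/|\tau w-p|$ at $p$ satisfies $|\omega-w|\le C\sqrt t$. Moreover,
$$\langle\omega,w-p\rangle=|\tau w-p|-(\tau-1)\bigl(1-\tfrac12|\omega-w|^2\bigr),$$
which is at most $Ct$ in absolute value. By (2),
$$|F(w)|\le Ct. \tag{6}$$

Let $e_w:=w-A^2w/|Aw|$. Then $|e_w|\le C\delta$, and (2) gives $|e-e_w|\le C\sqrt t$. Direct calculation shows that $e_w^TQe_w=w^TQw-2/|Aw|+1$. Since $F(0)=e^TQe-1$ and $|Aw|\le a$,
$$F(0)\le w^TQw-\frac2a+C(\delta\sqrt t+t). \tag{7}$$

Finally, let $w'\in\operatorname{Nor}(M,0)$ be any unit vector. By (1) and (4), $(1+2t)w'\notin E$. Since $|e|\le1+\Lambda$, the function $F$ is $C$-Lipschitz on $2B$. Therefore
$$F(w')\ge-Ct. \tag{8}$$

*Step 5: contradiction.* For unit vectors $w',w''$,
$$|w'^TQw'-w''^TQw''|\le2\|Q-I\|\,|w'-w''|\le C\delta|w'-w''| .$$
Note also that $u^TQu-1/a=-\delta/a^2$.

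In Case I, both $w$ and $-w$ are normal, and $|w-u|\le\zeta$. By (8) and (7),
$$-Ct\le F(w)+F(-w)=2F(0)+2w^TQw\le-\frac{4\delta}{a^2}+C(\delta\zeta+\delta\sqrt t+t).$$

In Case II, let $u'\in W$ be the unit vector in the direction of $u-\langle u,w\rangle w$. The angle between $u$ and $w$ is within $3\zeta$ of $\pi/2$, so $|u'-u|\le3\zeta$. The unit vectors $w_\pm:=\cos\zeta\,w\pm\sin\zeta\,u'$ are within angle $2\zeta$ of $w_*$, so they are normal. The linear part of $F$ cancels in the following combination:
$$F(w_+)+F(w_-)-2\cos\zeta\,F(w)=2(1-\cos\zeta)\Bigl[F(0)-\cos\zeta\;w^TQw+(1+\cos\zeta)\,u'^TQu'\Bigr].$$
By (6) and (8), the left side is at least $-Ct$. By (7), the bracket is at most
$$2u'^TQu'-\frac2a+(1-\cos\zeta)(w^TQw-u'^TQu')+C(\delta\sqrt t+t)\le-\frac{2\delta}{a^2}+C(\delta\zeta+\delta\sqrt t+t).$$

In either case $\delta/a^2\le C(\delta\zeta+\delta\sqrt t+t/\zeta^2)$. Dividing by $\delta$, and using $t=\theta\delta$ and $a\le R+2$, gives
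$$(R+2)^{-2}\le C\bigl(\zeta+\sqrt\theta+\theta/\zeta^2\bigr).$$
This is false if $\zeta$ and then $\theta$ are chosen small enough. Thus $\delta<Hh$. $\square$

### 6.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $K=B$. Let $\mathcal K$ be the set of symmetric positive definite matrices $A$ such that $\det A\ge1$ and $AB$ $v$-covers the data. It contains $I$, and it is bounded by Lemma 5.

It is also closed. For each cell $G$, $\lambda_{e+AB}(G)$ is continuous in $(e,A)$, so a limit of $v$-filled sets is $v$-filled. Given a convergent sequence in $\mathcal K$, pass to a subsequence along which the same observations are covered and the centers of the covering translates converge. The limit then belongs to $\mathcal K$.

Thus $\hat K=AB$ exists, and $\|A-I\|\le C_1h$ by Lemma 5, for some $C_1\ge1$. This gives the first claim.

Let $s_0\le1/(2N)$ be small, let $C_1h\le s\le s_0$, and put $K':=(1-s)\hat K$. Then $K'\subseteq B$ and $\lambda(K')\ge(1-s)^N\lambda(B)\ge\lambda(B)/2$. Hence $\lambda_{x+K'}\le2\lambda_{x+B}$ for every $x$. For $x\in M$ it follows that $x+K'$ is $2v$-filled, so $M\subseteq\hat M(s)$.

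Conversely, $\|(1-s)A-I\|\le2s$. Lemma 4, with $2v$ in place of $v$, gives $d(x,M)\le C_2s$ for all $x\in\hat M(s)$. Take $C_0=\max\{C_1,C_2\}$. $\square$

*Proof of Theorem 3.* We may assume $k\le N-1$. Put $h=v^{\beta_k}$; the corresponding quantity for any smaller dimension is at most $h$. Applying Lemma 5 to the pair whose ellipsoid has smaller volume gives
$$(1-Ch)K\subseteq K'\subseteq(1+Ch)K .$$
So in coordinates in which either ellipsoid is $B$, the other is $AB$ with $\|A-I\|\le Ch$.

Each set $x'+K'$ with $x'\in M'$ is filled. Lemma 4 for $(M,K)$ therefore gives $M'\subseteq M+ChK$. In the same way, Lemma 4 for $(M',K')$ gives $M\subseteq M'+ChK'$. This proves the bound.

Let $\pi$ and $\pi'$ be the nearest point maps of $M$ and $M'$ in their respective norms. For small $v_0$, the maps $\pi':M\to M'$ and $\pi:M'\to M$ are defined and continuous, and move points by at most $Ch$ in either norm. Then $(x,r)\mapsto\pi\bigl((1-r)x+r\,\pi(\pi'(x))\bigr)$ is a homotopy from the identity of $M$ to $\pi\circ\pi'$. The same argument applies on $M'$. $\square$

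### 6.4 Proof of Theorem 4

Take $K=B$, and fix $\tau_1$ with $\tau<\tau_1<\operatorname{reach}(M)$. Fix $H\ge2$ with $\kappa(1+1/H)^\alpha<\kappa'$. For small constants $\theta$ and $b_0$, chosen in this order, set
$$\rho:=(b_0\ell_n/n)^{\beta_k/2},\qquad h:=\theta\rho^2=\theta b_0^{\beta_k}r_n .$$
Both tend to zero. We prove the theorem with $br_n=h/2$. Constants may now depend on $M$, but not on $n$ or $b_0$, and $n$ is taken large.

*The alternative models.* By Lemma 1, choose at least $c\rho^{-k}$ points $x_i\in M$ at pairwise distances greater than $5\rho$, and unit vectors $w_i\in\operatorname{Nor}(M,x_i)$. Define the disjoint sets
$$T_i:=\{y:\ d(y,M)\le1+h,\ |\pi(y)-x_i|\le2\rho\},\qquad U_i:=\{y\in T_i:\ d(y,M)\ge1-Hh\}.$$
By (F5), $\sum_i\lambda(U_i)\le Ch$. After discarding at most half of the indices, we are left with $J\ge c\rho^{-k}$ indices, each satisfying $\lambda(U_i)\le Ch\rho^k$.

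Let $\phi:\mathbf R^N\to[0,1]$ be smooth, supported in $B$, with $\phi(0)=1$. For $\sigma\in\{0,1\}^J$, put
$$\Phi_\sigma(y):=y+h\sum_i\sigma_i\,\phi\bigl((y-x_i)/\rho\bigr)w_i,\qquad M_\sigma:=\Phi_\sigma(M).$$
Then $\|D\Phi_\sigma-I\|\le C\theta$, and $D\Phi_\sigma$ is $C\theta$-Lipschitz. For small $\theta$, $\Phi_\sigma$ is a diffeomorphism, and its derivative maps tangent cones of $M$ onto those of $M_\sigma$. By (F4), for $x,x'\in M$,
$$d\bigl(\Phi_\sigma(x')-\Phi_\sigma(x),\operatorname{Tan}(M_\sigma,\Phi_\sigma(x))\bigr)\le\Bigl(\frac{1+C\theta}{2\tau_1}+C\theta\Bigr)|x'-x|^2\le\frac{|\Phi_\sigma(x')-\Phi_\sigma(x)|^2}{2\tau}.$$
So $\operatorname{reach}(M_\sigma)\ge\tau$, again by (F4). Also $\dim M_\sigma=k$ and $d_H(M_\sigma,M)\le h$. Thus $(M_\sigma,B)\in\mathcal A(\tau,R)$.

*Each bump acts locally.* Let $r=d(y,M)\le1+h$, and let $\Phi_\sigma(x')$ be a point of $M_\sigma$ nearest to $y$. Then $|y-x'|\le r+2h$. By (1) with $\tau_1$ in place of $\tau$, $|x'-\pi(y)|^2\le Ch\le\rho^2$ for small $\theta$. Hence
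$$d(y,M_\sigma)=\min\{|y-\Phi_\sigma(x')|:\ x'\in M,\ |x'-\pi(y)|\le\rho\}.$$
It follows that on $T_i$, the distance $d(y,M_\sigma)$ depends only on $\sigma_i$, and equals $d(y,M)$ if $\sigma_i=0$. At points of $M+(1+h)B$ outside all the $T_i$, it equals $d(y,M)$. Considering the points $y=x_i+hw_i$ shows that
$$d_H(M_\sigma,M_{\sigma'})\ge h\qquad\text{for }\sigma\ne\sigma'. \tag{9}$$

*The alternative distributions.* Let $g(y):=(1-d(y,M))^\alpha/\lambda(B)$ on $M+B$, and $g:=0$ elsewhere. By assumption, $\kappa'\int g\le1$. Set $U:=\bigcup_iU_i$ and
$$p_i:=\kappa\,((H+1)h)^\alpha\,\frac{\lambda(U_i)}{\lambda(B)}\le C_3\,\rho^{k+2+2\alpha}=C_3\,b_0\,\frac{\ell_n}n .$$
Note that $\sum_ip_i\le Ch^{1+\alpha}\to0$.

Define $\mu_\sigma$ as follows. On $U_i$ it spreads mass $p_i$ uniformly over $U_i\cap(M_\sigma+B)$. This set depends only on $\sigma_i$, and contains a neighborhood of $x_i+(1-3h/2)w_i$. Off $U$, $\mu_\sigma$ has density $\kappa''g$, where $\kappa''$ makes the total mass one. Then $\kappa''$ does not depend on $\sigma$, and
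$$\kappa''\ge\kappa'\Bigl(1-\sum_ip_i\Bigr)\ge\kappa(1+1/H)^\alpha .$$

The measure $\mu_\sigma$ is $(\alpha,\kappa)$-standard for $(M_\sigma,B)$. On $U_i$ this follows from $1-d(y,M_\sigma)\le(H+1)h$ and the definition of $p_i$. At a point of $M+(1+h)B$ outside $U$, either $d(y,M_\sigma)=d(y,M)$, or $d(y,M)<1-Hh$. In the latter case
$$0<1-d(y,M_\sigma)\le(1+1/H)(1-d(y,M)).$$
Points outside $M+(1+h)B$ lie outside $M_\sigma+B$ and receive no mass.

*Case 1: $k\ge1$ and $q_n\le\log n$.* Use no gross errors, and draw $\sigma$ uniformly from $\{0,1\}^J$. Let $Z$ be the number of sets $U_i$ containing no observation. The likelihood does not involve the corresponding $\sigma_i$, so each value of $\sigma$ has posterior probability at most $2^{-Z}$. By (9), at most one $M_\sigma$ is at distance less than $h/2$ from $\tilde M$. Hence
$$\Pr\bigl(d_H(\tilde M,M_\sigma)<h/2\bigr)\le\mathbf E\,2^{-Z}.$$

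Since $\ell_n\le2\log n$,
$$\mathbf EZ=\sum_i(1-p_i)^n\ge c\Bigl(\frac n{2b_0\log n}\Bigr)^{k\beta_k/2}n^{-4C_3b_0}.$$
This tends to infinity if $4C_3b_0<k\beta_k/2$. Because $(1-p_i-p_j)^n\le(1-p_i)^n(1-p_j)^n$, we have $\operatorname{Var}Z\le\mathbf EZ$. So $Z\to\infty$ in probability, and $\mathbf E\,2^{-Z}\to0$. For some $\sigma$, the probability of an error of at least $h/2$ is therefore at least $1/4$.

*Case 2: $k=0$ or $q_n>\log n$.* Now $\ell_n\le2(q_n+1)$, so $np_1\le(q_n+1)/2$ for small $b_0$. Compare $\sigma=(0,\dots,0)$ and $\sigma=(1,0,\dots,0)$. The two measures agree off $U_1$ and give $U_1$ the same mass. Their samples can thus be coupled so that the same draws fall in $U_1$ and all other draws coincide.

By Markov's inequality, with probability at least $1/2$ at most $q_n$ draws fall in $U_1$. Whenever this happens, replace those draws by a fixed point. The two data sets then coincide. By (9), under one of the two models the error is at least $h/2$ with probability at least $1/4$. $\square$
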